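# The Worst-Case Training-Conditional Coverage of Monotone Conformal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

CAOS calibrates on the same examples that it uses as references. Its marginal validity rests on monotonicity: adding a reference never raises a score. We determine what monotonicity guarantees for the one labeled set a user actually holds. Under leave-one-out calibration at level $1-\alpha$, realized coverage falls to $p$ or below with probability at most $u=\min\{\alpha/(1-p),\,p/(1-\alpha)\}$. When $u$ is small, a score built from linear spans over a finite field nearly attains this bound at every large sample size. For example, a nominal 90% set can cover at most 9.1% of test points with probability 9.9%. The same bounds hold for the jackknife-minmax. When references are also hidden at random during calibration, we find the exact exponent of the worst-case failure probability, for every hiding rate. No stability assumption is used.

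## 1 Introduction

Conformal Aggregation of One-Shot Predictors (CAOS; Waldron, 2026) treats each labeled example as a predictor and scores a candidate by summing its $k$ smallest one-shot scores. It calibrates this sum by leave-one-out, with no data split. The proof of marginal coverage applies to any symmetric score that can only decrease as the reference set grows.

In the intended applications, a labeled set is collected once and then serves many predictions. The relevant quantity is the coverage conditional on that set. For full conformal prediction, to which the CAOS proof reduces, this can be nearly zero with probability nearly $\alpha$ (Bian and Barber, 2023). The known counterexample is not monotone, so we ask:

*How badly can a monotone score undercover on a given labeled set, and how does the answer change as more examples are left out during calibration?*

We give two answers.

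1. Under leave-one-out calibration, monotonicity excludes the Bian–Barber worst case but still permits severe failure at all large sample sizes. Our upper and lower bounds agree to first order in the failure probability.
2. If a random fraction of the references is also hidden, the failure probability decays exponentially, and we identify the exponent. The main tool is a counting inequality for monotone set systems.

## 2 Related Work

Split conformal prediction with $m$ calibration points undercovers by $\varepsilon$ with probability at most $e^{-2m\varepsilon^2}$ (Vovk, 2012). Bian and Barber (2023) bound the conditional miscoverage of CV+ with $K$ folds of size $m$ by $2\alpha+\sqrt{2\log(K/\delta)/m}$, with probability $1-\delta$. They rule out such guarantees for full conformal prediction and the jackknife+. Their results do not cover the larger jackknife-minmax interval of Barber et al. (2021), whose training-conditional worst case has, to our knowledge, not been determined.

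Positive results for leave-one-out methods generally rely on stability (Rogers and Wagner, 1978; Steinberger and Leeb, 2023; Liang and Barber, 2023). This includes results for particular monotone set-valued maps, such as convex hulls and unions of neighborhoods (Chatterjee et al., 2025; Feldman et al., 2026). The closest bound whose proof uses only monotonicity is Theorem 2.2 of Maurer (2022). It gives the one-sided tail $e^{-m\varepsilon^2/2}$ for a missing-mass estimator that withholds up to $m$ points sequentially. These bounds all have exponent of order $m\varepsilon^2$. Hiding $m$ of $n$ references on average, we obtain order $\min\{m\varepsilon,n\varepsilon^2\}$, with the exact constant.

Several ingredients have precedents. Lemma 5.1 is the conditioning step of sample compression bounds (Littlestone and Warmuth, 1986), and summing it over subsets follows the proof of Chernoff's bound by Impagliazzo and Kabanets (2010). The case $y=w$ of Lemma 5.2 can also be derived from the inequality of Harris (1960). Our extremal scores are nested versions of the closure algorithms for subspaces (Helmbold et al., 1992) and conjunctions (Valiant, 1984). Gastpar et al. (2024) use finite-field linear algebra, and Feldman et al. (2026) use exponentially many binary coordinates, to show that certain data-dependent probabilities cannot be estimated.

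## 3 Background

Let $\mathcal D=(Z_1,\dots,Z_n)$ be i.i.d. labeled examples with law $P$. Write $\mathcal D_{-J}$ for the sample without the indices in $J\subseteq[n]$. A **monotone score** is a measurable function $s(z;T)\in(-\infty,\infty]$ of a point and a finite multiset such that
$$
T\subseteq T'\quad\Longrightarrow\quad s(z;T')\le s(z;T).
$$
Let $F_T(t)=P\{z:s(z;T)\le t\}$. Then $F_T\le F_{T'}$ whenever $T\subseteq T'$.

**Example 1: CAOS.** The sum of the $k$ smallest one-shot scores induced by $T$, set to $\infty$ when $|T|<k$, is monotone.

**Example 2: Smallest residual.** Let $\hat\mu_S$ be the output of any symmetric regression algorithm trained on $S$. Then
$$
s((x,y);T)=\min_{S\subseteq T,\ |S|=n-1}|y-\hat\mu_S(x)|
$$
is monotone, with the convention $\min\emptyset=\infty$.

**Leave-one-out calibration.** Fix $\alpha\in(0,1)$, put $\beta=1-\alpha$ and $\ell=\lceil\beta(n+1)\rceil$, and assume $\ell\le n$. Let $\hat t$ be the $\ell$-th smallest of the scores $s(Z_i;\mathcal D_{-i})$. A test point $z$ is covered if $s(z;\mathcal D)\le\hat t$, so the **realized coverage** is $\mathrm{Cov}=F_{\mathcal D}(\hat t)$.

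Waldron's argument gives
$$
\mathbb E[\mathrm{Cov}]\ge\beta. \tag{1}
$$
Indeed, adding the test point to the references of every calibration example makes the $n+1$ scores exchangeable and can only lower $\hat t$.

## 4 Method

**Masked calibration.** We place leave-one-out in a family indexed by $\rho\in[0,1)$. Let the mask $M\subseteq[n]$ contain each index independently with probability $\rho$. Write $\mathbb P_M$ for probability over the mask alone.

> **Algorithm 1: Masked calibration**
>
> 1. Form $G(t)=\frac1n\sum_{i=1}^n\mathbb P_M\{s(Z_i;\mathcal D_{-(M\cup\{i\})})\le t\}$.
> 2. Set $\hat t=\min\{t:G(t)\ge\ell/n\}$.
> 3. Return $\hat C(x)=\{y:s((x,y);\mathcal D)\le\hat t\}$.

At $\rho=0$ this is the CAOS calibration. Predictions always use all $n$ references. Masking can only raise $\hat t$, so (1) holds for every $\rho$. Our object is
$$
W_n(p,\rho)=\sup_{s,P}\ \mathbb P(\mathrm{Cov}\le p),\qquad 0<p<\beta,
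$$
where the supremum is over all monotone scores and all distributions.

**Guarantees for leave-one-out.**

**Theorem 4.1 (Leave-one-out).** *Let $u=\min\{\alpha/(1-p),\,p/\beta\}$.*

*(a) For every $n$, $W_n(p,0)\le u$.*

*(b) Let $q$ be a prime power with $1/(q-1)<u$. There are a monotone score and a distribution, neither depending on $n$, such that*
$$
\liminf_{n\to\infty}\mathbb P(\mathrm{Cov}\le p)\ \ge\ \pi_q:=1-\prod_{i\ge1}(1-q^{-i}).
$$

Since $\pi_q=1/(q-1)-O(q^{-3})$, the bounds differ by $O(u^3)$ when $u$ is just above $1/(q-1)$. Ratios of consecutive primes tend to one, so the large-sample worst case is $(1-o(1))u$ as $u\to0$. For $\alpha=0.1$ and $p=0.091$, taking $q=11$ places it between $0.099$ and $0.102$.

The jackknife-minmax interval is $[\min_i\hat\mu_{\mathcal D_{-i}}(x)-\hat t,\ \max_i\hat\mu_{\mathcal D_{-i}}(x)+\hat t]$, where $\hat t$ is the $\ell$-th smallest absolute leave-one-out residual.

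**Corollary 4.2 (Jackknife-minmax).** *Over all symmetric regression algorithms and distributions, the supremum of the probability that this interval has realized coverage at most $p$ equals $W_n(p,0)$.*

**Guarantees with masking.** Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and define
$$
I(p,\rho)=\min_{p\le b\le\beta}\Big\{\mathrm{kl}(\beta,b)+\beta\rho\log\frac bp\Big\}. \tag{2}
$$
Differentiation shows that the minimizer is
$$
b=\max\{p,p_\rho\},\qquad p_\rho=\frac{\beta(1-\rho)}{1-\beta\rho}. \tag{3}
$$

**Theorem 4.3 (Exact exponent).**

*(a) For every $n$, $\rho\in(0,1)$ and $p\in(0,\beta)$,*
$$
W_n(p,\rho)\le e^{-nI(p,\rho)}.
$$

*(b) Fix $\alpha$. Along any sequences $p=p_n$ and $\rho=\rho_n$ with $\inf_n p_n>0$ and $nI(p,\rho)\to\infty$,*
$$
\log W_n(p,\rho)=-(1+o(1))\,nI(p,\rho).
$$

The two terms in (2) are the costs of two ways to fail. Sampling noise lowers coverage from $\beta$ to $b$. A blind spot of the reference set, which the hidden examples happen to share, lowers it from $b$ to $p$. The theorem says that no monotone score has a cheaper way to fail.

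**Corollary 4.4 (Small shortfalls).** *Let $m=\rho n$ and $v=\alpha\beta$. For $0<\varepsilon<\beta$,*
$$
W_n(\beta-\varepsilon,\rho)\le\exp\big(-\min\{2n\varepsilon^2,\ m\varepsilon/2\}\big).
$$
*If $\alpha$ is fixed, $\varepsilon\to0$ and $\min\{n\varepsilon^2,m\varepsilon\}\to\infty$, then*
$$
-\log W_n(\beta-\varepsilon,\rho)\sim
\begin{cases}
m\varepsilon-vm^2/(2n), & m\le n\varepsilon/v,\\
n\varepsilon^2/(2v), & m\ge n\varepsilon/v.
\end{cases}
$$

In the first regime the exponent is linear in $\varepsilon$, whereas a holdout set of size $m$ gives only $m\varepsilon^2/(2v)$. In the second it equals the exponent for a score that ignores the data. Appendix A.2 gives the calculation.

## 5 Theory: Worst-Case Coverage under Monotonicity

The upper bounds count sets of examples that still score well when they are all removed together. Independence makes such sets rare, while undercoverage forces many of them to exist. The lower bounds come from two explicit scores.

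### 5.1 Self-Covered Sets

Fix $p$. For $i\in[n]$ and $J\subseteq[n]$, let
$$
c_i(J)=\mathbf 1\big\{F_{\mathcal D}\big(s(Z_i;\mathcal D_{-(J\cup\{i\})})\big)\le p\big\}.
$$
Each $c_i$ is nonincreasing in $J$ and does not depend on whether $i\in J$. Call $J$ **self-covered** if $c_i(J)=1$ for all $i\in J$. For $x\ge0$, put
$$
\Phi(x)=\sum_{J\text{ self-covered}}x^{|J|},\qquad \mu=\sum_{i=1}^n\mathbb E_M\,c_i(M).
$$
If $\mathrm{Cov}\le p$, then $F_{\mathcal D}(t)\le p$ for all $t\le\hat t$. Therefore
$$
\mathrm{Cov}\le p\quad\Longrightarrow\quad\mu\ge nG(\hat t)\ge\beta n. \tag{4}
$$

**Lemma 5.1 (Self-covered sets are rare).** *Each fixed $J$ is self-covered with probability at most $p^{|J|}$. Hence $\mathbb E\,\Phi(x)\le(1+xp)^n$.*

*Proof.* Let $T=\mathcal D_{-J}$. Since $F_T\le F_{\mathcal D}$, a self-covered $J$ satisfies $F_T(s(Z_i;T))\le p$ for all $i\in J$. Given $T$, the scores $s(Z_i;T)$, $i\in J$, are independent with distribution function $F_T$. These events are thus conditionally independent, each with probability at most $p$. Summing over $J$ gives the second claim. ∎

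The next lemma is deterministic. It uses only the two properties of the $c_i$ stated after their definition.

**Lemma 5.2 (Counting inequality).** *Let $\rho\in(0,1)$. Suppose $y,w\ge1$ and $(1-\rho)y\le1$, and put $x=(1-\rho)y+\rho w-1$. Then*
$$
\Phi(x)\ge\big(y^{1-\rho}w^{\rho}\big)^{\mu}.
$$

*Proof.* Define
$$
A_i(J)=\begin{cases}(1-\rho)\,y^{c_i(J)},&i\notin J,\\ \rho\,w^{c_i(J)},&i\in J,\end{cases}
\qquad
B_i(J)=\begin{cases}1,&i\notin J,\\ x\,c_i(J),&i\in J,\end{cases}
$$
and interpolate between them by
$$
\Phi_j=\sum_{J\subseteq[n]}\ \prod_{i\le j}B_i(J)\prod_{i>j}A_i(J),\qquad 0\le j\le n.
$$
Then $\Phi_n=\Phi(x)$. The variable $c_i(M)$ is independent of the event $\{i\in M\}$, so Jensen's inequality gives
$$
\Phi_0=\mathbb E_M\Big[\prod_{i\notin M}y^{c_i(M)}\prod_{i\in M}w^{c_i(M)}\Big]\ge\big(y^{1-\rho}w^\rho\big)^\mu.
$$

It remains to show $\Phi_{j-1}\le\Phi_j$. Pair each $J\not\ni j$ with $J'=J\cup\{j\}$. Let $f$ and $f'$ be the products of the factors with index $i\ne j$ at $J$ and at $J'$. These products are the same in $\Phi_{j-1}$ and $\Phi_j$. Each factor is nonnegative and nondecreasing in $c_i$, so $f\ge f'\ge0$. Also $c_j(J)=c_j(J')$.

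If $c_j(J)=0$, the pair contributes to $\Phi_j-\Phi_{j-1}$ the amount
$$
f-(1-\rho)f-\rho f'=\rho(f-f')\ge0.
$$
If $c_j(J)=1$, it contributes
$$
f+xf'-(1-\rho)yf-\rho wf'=\big(1-(1-\rho)y\big)(f-f')\ge0.\qquad∎
$$

*Proof of Theorem 4.1(a).* When $\rho=0$, $\mu$ counts the self-covered singletons, so $\mathbb E\mu\le np$ by Lemma 5.1. Markov's inequality and (4) give the bound $p/\beta$. Markov's inequality for $1-\mathrm{Cov}$ and (1) give the bound $\alpha/(1-p)$. ∎

*Proof of Theorem 4.3(a).* Take $b$ from (3) and set
$$
y=\frac{\beta(1-b)}{\alpha b},\qquad w=\frac{yb}{p}.
$$
Since $p\le b\le\beta$, we have $w\ge y\ge1$. Since $b\ge p_\rho$, we have $(1-\rho)y\le1$, with equality if $b=p_\rho$.

Let $x$ be as in Lemma 5.2. If $b=p$, then $x=y-1$. If $b=p_\rho$, then $xp=\rho yb=(y-1)b$. In both cases
$$
1+xp=1-b+yb=\frac{1-b}{\alpha}.
$$
On the event $\{\mathrm{Cov}\le p\}$, Lemma 5.2 and (4) give $\Phi(x)\ge y^{\beta n}(b/p)^{\beta\rho n}$. By Lemma 5.1 and Markov's inequality,
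$$
\mathbb P(\mathrm{Cov}\le p)\le\Big(\frac{1-b}{\alpha}\Big)^{n}\Big(\frac{\alpha b}{\beta(1-b)}\Big)^{\beta n}\Big(\frac pb\Big)^{\beta\rho n}=e^{-nI(p,\rho)}.\qquad∎
$$

### 5.2 The Span Score

When $n$ random vectors in $\mathbb F_q^n$ are linearly dependent, most of them lie in the span of the others, yet most fresh vectors lie outside it. Leave-one-out therefore looks best exactly when the reference set is deficient. Nesting all dimensions in one score makes this happen at every sample size.

*Proof of Theorem 4.1(b).*

**Parameters.** Since $u<1$, we have $q\ge3$. The hypothesis says that $1-p<(q-1)\alpha$ and $\beta<(q-1)p$. Adding these gives $q(\alpha+p)>2$. These three inequalities allow us to choose $\kappa$ with
$$
\frac{\beta-p}{q-2}<\kappa<\min\{\alpha,\ p,\ 1/q\}.
$$
Then $0<1-q\kappa<(\alpha-\kappa)+(p-\kappa)$. We may thus write $1-q\kappa=a+e$ with $0\le a<\alpha-\kappa$ and $0\le e<p-\kappa$.

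**Construction.** A point is *easy*, *hard* or *ordinary* with probabilities $e$, $a$ and $q\kappa$. Independently of its type, it carries a uniformly random sequence in $\mathbb F_q^{\mathbb N}$. Easy points have score $0$ and hard points have score $2$.

For an ordinary point $z$, let $d(z;T)$ be the least $d$ such that the length-$d$ prefix of its sequence is outside the span of the length-$d$ prefixes of all points of $T$. Put $s(z;T)=1/d(z;T)$, with $1/\infty=0$. Spans grow with $T$, so $s$ is monotone.

**The failure event.** Let $V$ be the $n\times n$ matrix whose rows are the length-$n$ prefixes in $\mathcal D$. It is singular with probability $1-\prod_{i=1}^n(1-q^{-i})$, which tends to $\pi_q$.

Condition on singularity, and draw $\lambda$ uniformly from the nonzero solutions of $\lambda^{\top}V=0$. The conditional law of $V$ is invariant under left multiplication by invertible matrices. Hence $\lambda$ is uniform on $\mathbb F_q^n\setminus\{0\}$. It is also independent of the types.

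If $\lambda_i\ne0$, row $i$ lies in the span of the other rows. So $s(Z_i;\mathcal D_{-i})\le1/(n+1)$ whenever $Z_i$ is easy, or is ordinary with $\lambda_i\ne0$. Up to total variation distance $q^{-n}$, the number of such indices is binomial with $n$ trials and success probability
$$
e+(q-1)\kappa=1-a-\kappa>\beta.
$$
Thus $\hat t\le1/(n+1)$ with conditional probability tending to one.

An ordinary test point has score at most $1/(n+1)$ only if its length-$n$ prefix lies in the row space of $V$. This is a proper subspace, so it has probability at most $1/q$. Hence $\mathrm{Cov}\le e+\kappa<p$ whenever $V$ is singular and $\hat t\le1/(n+1)$. ∎

*Proof of Corollary 4.2.* Given a regression algorithm, use the score of Example 2. Its calibration scores are the absolute leave-one-out residuals, and its prediction set is contained in the jackknife-minmax interval. The interval therefore fails with probability at most $W_n(p,0)$.

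Conversely, take any monotone score. A strictly increasing transformation puts its values in $[0,1]$ without changing $\mathrm{Cov}$. Use features $X=Z$, response $Y=0$ and the algorithm $\hat\mu_T(x)=s(x;T)$. The two thresholds then coincide. The interval contains $0$ only if $\min_i s(x;\mathcal D_{-i})\le\hat t$, which implies $s(x;\mathcal D)\le\hat t$. Its realized coverage is thus at most $\mathrm{Cov}$. ∎

### 5.3 The Novelty Score

Fix $b',\gamma\in(0,1)$ and write $g=1-\gamma$. A point is *ordinary* with probability $b'$ and *hard* otherwise. Hard points have score $2$. An ordinary point carries an infinite sequence of independent Bernoulli$(\gamma)$ bits. Its score is $s(z;T)=1/d$, where $d$ is the first coordinate at which $z$ has a one and all ordinary points of $T$ have zeros. This score is monotone.

**Lemma 5.3 (An undetected blind spot).** *Condition on the types, and suppose that $N>\ell$ examples are ordinary. Let $h\ge0$ satisfy $\mathbb P\{\mathrm{Bin}(N,\rho)>h\}\le(N-\ell)/(2N)$. Then*
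$$
\mathbb P(\mathrm{Cov}\le b'g\mid\text{types})\ge\frac1{4K},\qquad K=1+\frac{2N\gamma\,g^{-h-1}}{N-\ell}.
$$

*Proof.* Let $r=1+\lfloor1/(2Kg^N)\rfloor$. We use three terms.

- A coordinate is *void* if all $N$ ordinary examples have a zero there. This has probability $g^N$.
- A mask is *light* if it contains at most $h$ ordinary indices.
- For ordinary $Z_i$, a coordinate is *novel for $(i,M)$* if $Z_i$ has a one there and all ordinary points of $\mathcal D_{-(M\cup\{i\})}$ have zeros. For a fixed light mask, this has probability at most $\gamma g^{N-h-1}$.

For $j\le r$, let
$$
X_j=\sum_{i\text{ ordinary}}\mathbb P_M\{M\text{ is light and some coordinate in }[r]\setminus\{j\}\text{ is novel for }(i,M)\}.
$$
Then $\mathbb EX_j\le N(r-1)\gamma g^{N-h-1}$.

Let $\mathcal E_j$ be the event that $j$ is void, that no other coordinate in $[r]$ is void, and that $X_j\le(N-\ell)/2$. The last two conditions do not involve coordinate $j$. Independence, a union bound and Markov's inequality give
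$$
\mathbb P(\mathcal E_j)\ge g^N\big(1-(r-1)g^NK\big)\ge g^N/2.
$$
The events $\mathcal E_j$ are disjoint, so their union has probability at least $rg^N/2\ge1/(4K)$.

On $\mathcal E_j$, coordinate $j$ is novel for no pair $(i,M)$. Therefore
$$
nG\Big(\frac1{r+1}\Big)\ge N-N\,\mathbb P_M\{M\text{ is not light}\}-X_j\ge\ell,
$$
and $\hat t\le1/(r+1)$. A covered test point must then be ordinary and have a zero at coordinate $j$. Hence $\mathrm{Cov}\le b'g$. ∎

*Proof of Theorem 4.3(b).* Only the lower bound remains. Take $b$ from (3), and write
$$
m=\rho n,\qquad\Lambda=\log(b/p),\qquad\Gamma=nI(p,\rho)=n\,\mathrm{kl}(\beta,b)+\beta m\Lambda.
$$
Evaluating the expression in (2) at $\beta$ shows that $\Gamma\le m\log(1/p)$. Hence $m\to\infty$.

Use the novelty score with $b'=b+1/m$ and $g=p/b'$, so that $b'g=p$. Put $\beta'=\ell/n+1/m+n^{-1/2}$. Let $\mathcal T$ be the event $|N-n\beta'|\le\sqrt n$, where $N\sim\mathrm{Bin}(n,b')$ counts the ordinary examples. A change of measure (Appendix A.1) gives
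$$
\log\mathbb P(\mathcal T)\ge-n\,\mathrm{kl}(\beta,b)-o(\Gamma). \tag{5}
$$

On $\mathcal T$ we have $N-\ell\ge n/m$ and $N\rho=(\beta+o(1))m$. Fix $\xi>0$ and take $h=(\beta+\xi)m$. By Chernoff's bound, $\mathbb P\{\mathrm{Bin}(N,\rho)>h\}$ is exponentially small in $m$. It is eventually below $1/(2m)\le(N-\ell)/(2N)$, so Lemma 5.3 applies, with
$$
K\le(1+2m\gamma)\,g^{-h-1}.
$$
Now $\gamma\le\log(1/g)\le\Lambda+1/(mp)$, while $\Lambda=O(1)$ and $m\Lambda\le\Gamma/\beta$. It follows that
$$
\log(4K)\le(\beta+\xi)m\Lambda+O(\log\Gamma).
$$
Combining this with (5),
$$
\log\mathbb P(\mathrm{Cov}\le p)\ge-\big(1+\xi/\beta+o(1)\big)\Gamma.
$$
Since $\xi$ is arbitrary, the claim follows. ∎

**Remarks.** For the CAOS score, masking needs no additional model evaluations, since it reuses the same $n(n-1)$ one-shot scores. A calibration score is unchanged if the mask misses its $k$ best references. The masked threshold is therefore at most the leave-one-out score of rank $\lceil\ell/(1-\rho)^k\rceil$, provided this rank is at most $n$.

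If one of $L$ prespecified monotone scores is selected using $\mathcal D$, a union bound gives failure probability at most $Le^{-nI(p,\rho)}$. This covers the choice of $k$, prompt or backbone from a finite list.

Our lower bounds concern the whole class of scores to which the CAOS argument applies. They do not show that a top-$k$ sum with small $k$ fails, since that score is also stable. At $\rho=0$, the gap between $\pi_q$ and $u$ remains open.

## 6 Conclusion

Monotonicity gives leave-one-out calibration its full marginal guarantee but only a weak conditional one. Realized coverage rarely approaches zero, yet it can be about $\alpha$ with probability about $\alpha$, however large the sample. The jackknife-minmax has the same worst case. Once references are hidden at random, monotonicity alone yields an exponential guarantee, and (2) is its best possible exponent.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*.
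- Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*.
- Chatterjee, S., Diaconis, P., and Holmes, S. (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.
- Feldman, V., Kale, S., Raman, V., Talwar, K., and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.
- Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *ICLR*.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*.
- Helmbold, D., Sloan, R., and Warmuth, M. K. (1992). Learning integer lattices. *SIAM Journal on Computing*.
- Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration bounds. *RANDOM*.
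- Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
- Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report.
- Maurer, A. (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.
- Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*.
- Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*.
- Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Waldron, M. (2026). CAOS: Conformal aggregation of one-shot predictors. arXiv:2601.05219.

## A Deferred Calculations

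### A.1 Proof of (5)

For large $n$, the numbers $b$, $b'$, $\beta$ and $\beta'$ lie in a fixed compact subset of $(0,1)$. Pinsker's inequality gives $2n(\beta-b)^2\le\Gamma$, so
$$
0<\beta'-b'=\beta-b+O(n^{-1/2})=O\big(\sqrt{\Gamma/n}\big).
$$
Under $\mathrm{Bin}(n,\beta')$, the event $\mathcal T$ has probability at least $3/4$ by Chebyshev's inequality. On $\mathcal T$, the log-likelihood ratio of $\mathrm{Bin}(n,\beta')$ to $\mathrm{Bin}(n,b')$ is at most
$$
n\,\mathrm{kl}(\beta',b')+\sqrt n\,\log\frac{\beta'(1-b')}{b'(1-\beta')}=n\,\mathrm{kl}(\beta',b')+O(\sqrt\Gamma).
$$
Hence $\log\mathbb P(\mathcal T)\ge-n\,\mathrm{kl}(\beta',b')-O(\sqrt\Gamma)$.

Next, shift the variable by $1/m$ in the identity
$$
\mathrm{kl}(\beta',b')=\int_{b'}^{\beta'}\frac{\beta'-t}{t(1-t)}\,dt.
$$
This gives $\mathrm{kl}(\beta',b')=(1+O(1/m))\,\mathrm{kl}(\beta'',b)$, where $\beta''=\beta'-1/m=\beta+O(n^{-1/2})$. On $[\beta,\beta'']$, the derivative of $\mathrm{kl}(\cdot,b)$ is $O(\sqrt{\Gamma/n})$. Therefore
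$$
n\,\mathrm{kl}(\beta'',b)\le n\,\mathrm{kl}(\beta,b)+O(\sqrt\Gamma).
$$
Since $m\to\infty$ and $\Gamma\to\infty$, (5) follows. ∎

### A.2 Proof of Corollary 4.4

The case $\rho=0$ is trivial. Otherwise, write $p=\beta-\varepsilon$ and $b=\beta-\eta$ in (2), with $0\le\eta\le\varepsilon$. Pinsker's inequality and the bound $\beta\log(b/p)\ge b-p$ give
$$
nI(p,\rho)\ge\min_{0\le\eta\le\varepsilon}\{2n\eta^2+m(\varepsilon-\eta)\}\ge\min\{2n\varepsilon^2,\ m\varepsilon/2\}.
$$
The last step uses that the minimum is attained at $\eta=\min\{\varepsilon,\rho/4\}$. Theorem 4.3(a) gives the first claim.

As $\varepsilon\to0$, Taylor expansion of the two nonnegative terms in (2) gives
$$
nI(p,\rho)=(1+O(\varepsilon))\min_{0\le\eta\le\varepsilon}\Big\{\frac{n\eta^2}{2v}+m(\varepsilon-\eta)\Big\}.
$$
This minimum is attained at $\eta=\min\{\varepsilon,v\rho\}$. Theorem 4.3(b) gives the second claim. ∎
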